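# A Decidable Characterisation of the Modal Invariants That Allow Rule Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic of Husson and Krivine, a formula describes a change in a mixture of proteins, and a circumscription operator discards unnecessary changes. We ask which background invariants allow circumscribed formulas to be compiled into finitely many rewriting rules. We consider finite mixtures in which proteins are neither created nor destroyed, and *modal* invariants, which follow bonds to any fixed depth but cannot test for rings. For each such invariant, either every observation of a compositional language compiles and lies in a decidable first-order fragment, or the circumscription of some single literal is not even first-order. It is decidable which case holds. The proof rests on a fixed-point theorem for Boolean constraints on left-orderable groups. Whether compilation is possible becomes undecidable if invariants may forbid patterns with rings, or if one asks about one given observation.

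## 1 Introduction

Some statements of molecular biology report an event, such as the activation of a kinase. Others are meant to hold in every state. Here is a simplified statement of the second sort:

> *A Raf-1 bound to an active Src is phosphorylated. A phosphorylated Raf-1 is active. A MEK bound to an active Raf-1 is active.*

We call such statements *invariants*. They give events indirect effects: activating Src may now activate MEK.

Husson and Krivine [12] describe events by formulas over transitions, and use an operator $\downarrow$ to keep the transitions in which nothing unnecessary happens. Their deduction rules give sufficient conditions for $\downarrow\phi$ to be first-order. The goal they set is to synthesise executable graph rewriting rules from such formulas. However, their rule INVARIANT accepts a constraint on a protein only if undoing changes in other proteins cannot break it. The statement above is therefore rejected.

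This paper determines exactly which modal invariants are compatible with that goal, over finite mixtures with a fixed set of proteins.

- Rule synthesis succeeds for all observations if and only if the invariant survives the breaking of bonds and has finitely many minimal inconsistent trees. Otherwise $\downarrow$ leaves first-order logic on a single literal.
- This condition is decidable. When it holds, the rules can be computed, and satisfiability and validity of observations are decidable.
- Deciding whether synthesis succeeds is impossible for invariants that forbid patterns with rings. It is also impossible for one given observation under a modal invariant.

**Overview.** The condition mentions only trees, whereas mixtures contain rings. The main difficulty is to show that rings cause no further indirect effects. This is not a matter of unravelling: a consistent labelling of the unravelled mixture need not be periodic, so it need not fold back. We show that a periodic one exists, using the fact that labels are Boolean and that free groups can be ordered.

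*Example.* The invariant displayed above satisfies the condition, since its chains of implications have bounded length. The next two do not.

The first is "a Raf-1 bound to an active Raf-1 is active", where Raf-1 has two binding sites. One activation can then travel along a polymer of any length.

The second is "an active Raf-1 is bound to a Ras". Take $m$ active Raf-1:Ras pairs and let them exchange partners cyclically. No proper part of this exchange respects the invariant, so it is a minimal way of creating one new bond.

**Structure of the paper.** Section 2 fixes the vocabulary. Section 3 defines invariants and their obstructions, and Section 4 defines rules. Section 5 states the main theorem and Section 6 proves it. Section 7 proves the two undecidability results.

## 2 Preliminaries

Fix a signature of forests of linked bounded trees and a height bound, as in [12]. A structure is a forest of bounded height and degree, given by child functions and a parent function. It carries static unary names, dynamic unary *labels*, and a dynamic symmetric functional relation $\mathsf{Link}$. Each dynamic symbol has a starred copy for the postcondition. A formula is *pre* if it has no starred symbol, and $\phi^\star$ is $\phi$ with its dynamic symbols starred.

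We adopt three conventions throughout. Structures are finite, every node is present both before and after the transition, and no node is linked to itself. Let $\mathcal T$ be the universal theory of [12] extended with the last two conventions. *Equivalence and expressibility always refer to finite models of $\mathcal T$.* We write $\mathcal D$ for the class of formulas equivalent both to an $\exists^*\forall^*$ formula and to a $\forall^*\exists^*$ formula.

**Mixtures.** A *protein* is a component of the forest, and its nodes are *sites*. Its *kind* is the isomorphism type of its static structure. There are finitely many kinds, and they have no nontrivial automorphisms.

A *mixture* is a finite set of proteins with a labelling and a set of bonds. A *labelling* gives a truth value to each *atom* $L(s)$, where $L$ is a label and $s$ a site. *Bonds* are pairwise disjoint unordered pairs of sites.

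We regard a mixture as a multigraph of bounded degree whose vertices are proteins. Its components are *complexes* and its cycles, including loops, are *rings*. From now on a *tree* is a connected mixture without rings. A *cover* of a mixture is a graph cover that respects kinds, sites and labels.

**Transitions.** A model of $\mathcal T$ is a pair $(A,B)$ of mixtures on the same proteins. Its *changes*, written $A\triangle B$, are the atoms and bonds on which $A$ and $B$ differ. A mixture $C$ is *between* $A$ and $B$ if $A\triangle C\subseteq A\triangle B$. Distances in a transition use the bonds of both mixtures.

**Known results.** We use the following facts.

- **(F1)** For every first-order formula there is a radius $\ell$ with this property. The formula does not distinguish two transitions with marked parameters if some bijection between their proteins preserves the isomorphism types of $\ell$-balls (Hanf locality [8]).
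- **(F2)** Free groups have left-invariant total orders [5]. They are residually finite, so a finite graph has finite covers with no short cycles [19].
- **(F3)** Finite satisfiability is decidable for two-variable logic with counting [9].
- **(F4)** It is decidable whether a monadic second-order sentence has finitely many models among the terms over a finite ranked alphabet. If so, they can be listed [20].
- **(F5)** Halting of deterministic two-counter machines started at zero is undecidable [16].

## 3 Invariants and obstructions

**Definition.** A *modal formula* $\lambda(x)$ is a Boolean combination of

- equalities, names and unstarred labels applied to terms in $x$, and
- formulas $\exists y.\ \mathsf{Link}(\tau,y)\wedge\lambda'(y)$, where $\tau$ is a term in $x$ and $\lambda'(y)$ is modal.

A *modal invariant* is a sentence $I=\forall x.\ \lambda(x)$. A mixture is *valid* if it satisfies $I$.

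Let $r\ge1$ bound the quantifier depth of $\lambda$. The *view* of a protein $p$ is the rooted ball of radius $r$ around a lift of $p$ in the universal cover. It determines whether $\lambda$ holds at all sites of $p$. So validity is checked complex by complex, and a cover of a mixture is valid exactly when the mixture is.

A *pattern* is a mixture whose labelling may be partial. It is *consistent* if its labelling can be completed, with the same bonds, to a valid mixture. A *match* of $P$ in $Q$ is a map on proteins that preserves kinds, bonds between corresponding sites, and specified truth values. It need not be injective.

For a finite set $\mathcal P$ of connected patterns, $\mathrm{avoid}(\mathcal P)$ is the universal sentence saying that no member of $\mathcal P$ has a match. We call it a *pattern invariant*. It is modal when all members of $\mathcal P$ are trees.

**Definition.** An invariant is *breakable* if removing a bond from a valid mixture always leaves it valid. An *obstruction* is an inconsistent tree pattern all of whose proper subtrees are consistent.

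Every inconsistent tree pattern has a subtree that is an obstruction. Since degrees are bounded, there are finitely many obstructions up to isomorphism exactly when their diameters are bounded.

**Lemma 3.1.** *Let $I$ be modal and breakable. A mixture $G$ is valid iff every tree that has a match in $G$ is valid. In particular, no obstruction has a match in a consistent pattern.*

*Proof.* Views have matches in $G$, which gives the direction from right to left.

Let $G$ be valid and let a tree $U$ have a match in it. Take $|U|$ copies of each protein of $G$, and identify the proteins of $U$ with distinct copies of their images. For each bond $\{s,t\}$ of $G$, the bonds of $U$ give a partial bijection between the copies of $s$ and those of $t$. Extend it to a bijection. The result covers $G$, so it is valid. After breaking all bonds outside $U$, the tree $U$ is a complex of a valid mixture, hence valid.

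For the last claim, pull a valid completion back along the match. ∎

The following condition on a list of forbidden trees can be checked by inspection.

**Definition.** Let $\mathcal P$ be a finite set of tree patterns with at most $m$ proteins each. Call a pattern *clean* if no member of $\mathcal P$ has a match in it. The set $\mathcal P$ is *saturated* if, in each clean tree pattern with at most $2m$ proteins, each unspecified atom has a value that keeps the pattern clean.

**Lemma 3.2.** *A modal invariant is breakable and has finitely many obstructions iff it is equivalent to $\mathrm{avoid}(\mathcal P)$ for a saturated $\mathcal P$. One may take for $\mathcal P$ the set of obstructions.*

*Proof.* Suppose $I$ is breakable and its set $\mathcal P$ of obstructions is finite. Lemma 3.1 gives $I\equiv\mathrm{avoid}(\mathcal P)$. It also shows that a tree pattern is clean exactly when it is consistent. Hence $\mathcal P$ is saturated.

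Conversely, let $\mathcal P$ be saturated. Clearly $\mathrm{avoid}(\mathcal P)$ is breakable. Suppose both values of an atom create matches in a clean tree pattern. Both matches contain the protein of that atom, so they lie in a subtree with at most $2m$ proteins. This contradicts saturation. A clean tree pattern can therefore be completed one atom at a time. So an obstruction contains a match, and by minimality it has at most $m$ proteins. ∎

## 4 Change minimisation and rules

Under our conventions, the operator of [12] has the following meaning. A transition $(A,B)$ satisfies $\downarrow\phi$ if it satisfies $\phi$ and, with the same parameters, no $(A,C)$ with $C\neq B$ between $A$ and $B$ does. For an invariant $I$, put
$$\downarrow_I\phi\ :=\ \downarrow(I\wedge I^\star\wedge\phi).$$
A transition is *legal* if it satisfies $I\wedge I^\star$.

Let $D$ be a finite list of label and link atoms in variables $\mathbf y$. The universal formula $\mathrm{Chg}_D(\mathbf y)$ says that the entries of $D$ denote distinct changes and that there are no other changes.

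**Definition.** A *rule* is a formula $\exists\mathbf y.\ \gamma(\mathbf x,\mathbf y)\wedge\mathrm{Chg}_D(\mathbf y)$, where the *application condition* $\gamma$ is first-order and pre. A formula *compiles* if it is equivalent to a finite disjunction of rules.

The models of a formula that compiles have boundedly many changes. The next lemma gives a converse.

**Lemma 4.1.** *Let $\psi$ be first-order, and suppose the models of $\downarrow\psi$ have at most $b$ changes. Then $\downarrow\psi$ compiles. If $\psi\in\mathcal D$, then $\downarrow\psi\in\mathcal D$. Both translations are effective given $b$.*

*Proof.* Let $\theta=\mathcal T\wedge\psi$. Obtain the pre formula $\theta[D]$ by replacing each starred symbol with the quantifier-free definition "as in the precondition, but flipped on $D$". Put
$$\gamma_D:=\theta[D]\wedge\bigwedge_{D'\subsetneq D}\neg\theta[D'].$$
With $D$ ranging over lists of at most $b$ atoms, $\downarrow\psi$ is equivalent to each of
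$$\bigvee_D\exists\mathbf y.\ \gamma_D\wedge\mathrm{Chg}_D
\qquad\text{and}\qquad
(\text{at most $b$ changes})\wedge\bigwedge_D\forall\mathbf y.\ \mathrm{Chg}_D\to\gamma_D .$$
If $\psi\in\mathcal D$, then $\gamma_D$ has both prenex forms. The first formula is then in $\exists^*\forall^*$ and the second in $\forall^*\exists^*$. ∎

## 5 Observations and main theorem

Fix an invariant $I$. Its *observations* are generated by the following rules.

- Every existential formula and every universal pre formula is an observation.
- If $\phi$ and $\psi$ are observations, so are $\phi\wedge\psi$ and $\phi\vee\psi$.
- If $\phi$ is an observation, so are $\exists y.\ R(\tau,y)\wedge\phi$ and $\forall y.\ R(\tau,y)\to\phi$. Here $R$ is $\mathsf{Link}$ or $\mathsf{Link}^\star$, and $y$ does not occur in the term $\tau$.
- If $\phi$ is an observation, so is $\downarrow_I\phi$.

Unlike modal invariants, observations may test for rings. The *basic events* are $\mathsf{Link}^\star(x,y)$ and the literals $L^\star(x)$ and $\neg L^\star(x)$ for labels $L$.

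**Theorem 5.1.** *Over finite mixtures, with the conventions of Section 2, the following are equivalent for a modal invariant $I$.*

- **(a)** *For every basic event $e$, the formula $\downarrow_I e$ is first-order expressible.*
- **(b)** *$I$ is breakable and has finitely many obstructions.*
- **(c)** *$I$ is equivalent to $\mathrm{avoid}(\mathcal P)$ for a saturated set $\mathcal P$.*
- **(d)** *Every observation $\phi$ is in $\mathcal D$, and $\downarrow_I\phi$ compiles.*

*Given the signature, the height bound and $I$, it is decidable whether these conditions hold. If they do, then $\mathcal P$, the prenex forms and the rules can be computed.*

Saturation is thus a checkable proviso for admitting modal invariants. Up to equivalence, no proviso can admit more of them while keeping $\downarrow$ first-order on all basic events.

Under (d), satisfiability, validity and entailment of observations are decidable. Each reduces to the satisfiability of an $\exists^*\forall^*$ sentence modulo $\mathcal T$, where the proteins containing the witnesses form a small model (see [12, Theorem 3.3]).

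Suppose all quantifiers of $\phi$ are guarded by links. In a valid mixture, the application conditions then depend only on a bounded neighbourhood of $\mathbf x,\mathbf y$, since validity needs rechecking only near the changes. Listing those neighbourhoods gives ordinary site-graph rules in the style of Kappa [7].

## 6 Proof of Theorem 5.1

Subsection 6.1 proves that (a) implies (b). Subsection 6.2 proves the fixed-point theorem, and Subsection 6.3 uses it to pass from trees to arbitrary mixtures. Subsection 6.4 bounds minimal changes.

### 6.1 Necessity

**Lemma 6.1.** *If $I$ is modal and $\downarrow_I\mathsf{Link}^\star(x,y)$ is first-order expressible, then $I$ is breakable.*

*Proof.* Suppose that removing some bond invalidates a valid mixture. By (F2), pass to a finite cover with no ring of length at most $2r+1$. Removing all lifts of the bond invalidates this cover. By removing them one at a time, we find a valid $G$ with no such ring and a bond $e=\{s,t\}$ such that $G-e$ is invalid.

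Let $\lambda$ fail at a protein $p$ of $G-e$. In $G-e$, the two ends of $e$ cannot both be within distance $r$ of $p$. Say that $t$ is not.

For $m\ge2$, let $A_m$ consist of $m$ copies of $G$. Let $B_m$ be obtained by replacing each bond $\{s_i,t_i\}$ with $\{s_i,t_{i+1}\}$, with indices modulo $m$. Both mixtures cover $G$, so both are valid.

Let $C$ be a valid mixture between them. If $s_i$ were unbound in $C$, then $p_i$ would have the view that $p$ has in $G-e$. So every $s_i$ is bound. The changed bonds form a cycle of length $2m$ on the sites $s_i,t_i$, and $C$ selects a perfect matching of it. Hence $C$ is $A_m$ or $B_m$, and $(A_m,B_m)$ satisfies $\downarrow_I\mathsf{Link}^\star(s_0,t_1)$.

For large $m$, (F1) does not distinguish $(A_{2m},B_{2m})$ from two disjoint copies of $(A_m,B_m)$ with the parameters in the first copy. The latter is not minimal, because the second copy can be left unchanged. This is a contradiction. ∎

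**Lemma 6.2.** *If $I$ is modal, breakable and satisfies (a), then it has finitely many obstructions.*

*Proof.* Let $\ell\ge r$ be a radius given by (F1) for all the formulas $\downarrow_I L^\star(x)$ and $\downarrow_I\neg L^\star(x)$.

*Step 1: minimal changes on trees are local.* Let $(A,B)$ satisfy one of these formulas, where $A$ and $B$ are two labellings of the same tree. We claim that all changes lie within a fixed distance $\kappa$ of $x$.

If a change lies far enough from $x$, the path to it contains two bonds $\{s,t\}$ and $\{s',t'\}$, met in the order $s,t,s',t'$, with the following properties. They are at distance more than $3\ell$ from each other and from $x$. Their $\ell$-neighbourhoods in $(A,B)$ are isomorphic by a map sending $s,t$ to $s',t'$.

These two bonds cut the tree into a near part, a middle part and a far part. Replace them with $\{s,t'\}$ and $\{s',t\}$. The middle part closes into a separate complex, and every $\ell$-ball keeps its isomorphism type. The new transition is therefore minimal. So the middle part contains no change, since its changes could all be undone.

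Return to the original tree, and label it as $B$ on the near and middle parts and as $A$ on the far part. No view meets both the near and the far part, so this labelling is valid. It satisfies the literal with fewer changes, a contradiction.

*Step 2: interpolation.* Let $f,g$ be valid labellings of a tree and let $Z$ be a set of proteins. Start from $f$ and treat the atoms of $Z$ in turn. For each, make a minimal valid move towards $g$ that gives the atom its value in $g$. No move undoes an earlier one. By Step 1, we reach a valid $h$ between $f$ and $g$ that equals $g$ on $Z$ and equals $f$ at distance more than $\kappa$ from $Z$.

*Step 3: obstructions are small.* Suppose an obstruction $P$ has leaves $u,v$ at distance more than $4r+\kappa$. Choose valid completions $f$ of $P-u$ and $g$ of $P-v$. By breakability, both are valid on $P-u-v$.

Apply Step 2 to $P-u-v$, with $Z$ the proteins within distance $2r$ of $u$. Extend the resulting $h$ by $g$ on $u$ and by $f$ on $v$. This completes $P$, since $h$ is between $f$ and $g$.

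A view containing $u$ is a view in $(P-v,g)$. A view containing $v$ is a view in $(P-u,f)$. Every other view is a view in $(P-u-v,h)$. So $P$ is consistent, a contradiction. ∎

### 6.2 Invariant solutions

Let $X\subseteq\{0,1\}^V$ be closed in the product topology. A *nogood* of $X$ is a finite partial assignment that has no extension in $X$ and is minimal with this property. Every partial assignment with no extension in $X$ contains a nogood.

**Theorem 6.3.** *Let $\Gamma$ be a group with a left-invariant total order, acting freely on $V$ with finitely many orbits. Let $X\subseteq\{0,1\}^V$ be nonempty, closed and $\Gamma$-invariant. If $X$ has finitely many nogoods up to translation, then $X$ contains a point fixed by $\Gamma$.*

The restriction to two values is essential. The proper $3$-colourings of $\mathbb Z$ have three nogoods up to translation and no fixed point.

*Proof.* First suppose there is one orbit, so that $V=\Gamma$. Assume that neither constant assignment is in $X$. Then some nogood takes only the value $0$, and some nogood takes only the value $1$. Nogoods are nonempty because $X$ is. For a nogood $N$, let $\mathrm{first}(N)$ and $\mathrm{last}(N)$ be its values at the least and greatest elements of its domain.

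*Weights.* Give priorities to the elements of $\Gamma$. Those greater than or equal to the identity come first, in increasing order. The others follow, in decreasing order. For distinct finite sets, write $S\sqsubset S'$ if the element of highest priority in $S\triangle S'$ belongs to $S'$. This lexicographic order is total and extends strict inclusion. For $b\in\{0,1\}$, put
$$w_b(N):=\max\nolimits_\sqsubset\{\,g^{-1}\,\mathrm{dom}\,N\ :\ N(g)=b\,\},$$
with $w_b(N)=\emptyset$ if $N$ does not take the value $b$. These weights are invariant under translation.

*Gluing.* We claim that if $\mathrm{last}(N)\ne\mathrm{first}(N')$, then some nogood $E$ satisfies
$$w_b(E)\sqsubset\max\nolimits_\sqsubset\big(w_b(N),w_b(N')\big)\qquad\text{for both }b=0\text{ and }b=1.\tag{1}$$
Translate $N'$ so that the least element of its domain is the greatest element $z$ of $\mathrm{dom}\,N$. The domains then meet only in $z$. Let $F$ be the union of $N$ and $N'$ with $z$ removed. An extension of $F$ agrees at $z$ with $N$ or with $N'$, and so extends one of them. Hence $F$ contains a nogood $E$.

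Take $g\in\mathrm{dom}\,N$ with $g\ne z$. The sets $g^{-1}\mathrm{dom}\,F$ and $g^{-1}\mathrm{dom}\,N$ differ in $g^{-1}z$, which lies only in the second, and in elements $g^{-1}z'$ with $z'>z$. Since $1<g^{-1}z<g^{-1}z'$, the element $g^{-1}z$ has the highest priority. So
$$g^{-1}\mathrm{dom}\,E\ \subseteq\ g^{-1}\mathrm{dom}\,F\ \sqsubset\ g^{-1}\mathrm{dom}\,N.$$
For $g\in\mathrm{dom}\,N'$ with $g\neq z$, the same holds with $N'$ in place of $N$, because $g^{-1}z'<g^{-1}z<1$ for $z'<z$. This proves (1) for each value that $E$ takes. For a value that $E$ does not take, (1) holds because its right side is nonempty: $N$ and $N'$ take opposite values at $z$.

*The contradiction.* There are finitely many pairs $(w_0(N),w_1(N))$. Choose nogoods $N_1,\dots,N_k$ representing the pairs that are minimal in the product order. List them so that $w_0$ strictly increases, and hence $w_1$ strictly decreases. Then $w_0(N_1)=\emptyset$ and $w_1(N_k)=\emptyset$. So $N_1$ takes only the value $1$, and $N_k$ only the value $0$.

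Each $N_i$ has $\mathrm{first}(N_i)=\mathrm{last}(N_i)$, since otherwise gluing it to itself would contradict minimality. This common value is $1$ for $N_1$ and $0$ for $N_k$. It therefore differs for some consecutive $N_i$ and $N_{i+1}$. Gluing these gives a nogood $E$ with
$$w_0(E)\sqsubset w_0(N_{i+1})\qquad\text{and}\qquad w_1(E)\sqsubset w_1(N_i).$$
The pair of $E$ lies above the pair of some $N_j$. The first inequality gives $j\le i$ and the second gives $j\ge i+1$, which is impossible.

*Several orbits.* We use induction on their number. The projection of $X$ to an orbit $O$ is closed and invariant. Its nogoods are the nogoods of $X$ with domain in $O$. So it contains a constant assignment $c$.

Let $X'$ be the set of assignments on $V\setminus O$ that together with $c$ belong to $X$. It is nonempty, closed and invariant. If $N'$ is a nogood of $X'$, then $N'\cup c$ contains a nogood $N$ of $X$. By minimality, $N'$ is the restriction of $N$ to $V\setminus O$. So $X'$ has finitely many nogoods up to translation, and the induction hypothesis applies. ∎

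### 6.3 From trees to rings

**Lemma 6.4.** *Let $I$ be a modal invariant satisfying (b). Every pattern $P$ in which no obstruction has a match is consistent.*

*Proof.* We may assume that $P$ is connected. Let $\tilde P$ be its universal cover, with the lifted partial labelling. Its deck group $\Gamma$ is free, and acts freely with finitely many orbits on the set $V$ of atoms of $\tilde P$.

Let $X$ be the set of completions of $\tilde P$ in which every finite subtree is valid. It is closed and invariant. Consider a finite partial assignment compatible with the labelling of $\tilde P$. Subtrees of valid trees are valid. So by compactness, the assignment extends to a point of $X$ unless adding it to $\tilde P$ makes some subtree an obstruction.

This has two consequences. First, $X$ is nonempty, since an obstruction in $\tilde P$ would project to a match in $P$. Second, a nogood either is a single atom contradicting the labelling of $\tilde P$, or lies inside one obstruction. Nogoods thus have bounded diameter, and there are finitely many up to translation.

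By (F2) and Theorem 6.3, $X$ has a point fixed by $\Gamma$. It descends to a completion of $P$. All views of that completion are valid, so it is valid. ∎

**Definition.** An invariant has *relabelling radius* $\rho$ if the following holds. Let $f,g$ be valid labellings of the same proteins and bonds, and let $Z$ be a set of proteins. Then some valid labelling between $f$ and $g$ equals $g$ on $Z$ and equals $f$ at distance more than $\rho$ from $Z$.

**Lemma 6.5.** *A modal invariant satisfying (b), whose obstructions have diameter at most $\rho$, has relabelling radius $\rho$.*

*Proof.* Form the pattern that specifies $g$ on $Z$, specifies $f$ at distance more than $\rho$ from $Z$, and specifies every atom on which $f$ and $g$ agree. A match of an obstruction that avoids $Z$ is also a match in $f$. One that meets $Z$ stays within distance $\rho$ of $Z$, so it is also a match in $g$. Lemma 3.1 excludes both, and Lemma 6.4 gives a valid completion. ∎

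### 6.4 Bounding the changes

The next two lemmas hold for all pattern invariants, with or without rings.

**Lemma 6.6.** *From a pattern invariant with relabelling radius $\rho$ one can compute $k$ with the following property. For every legal $(A,B)$ and every $Y\subseteq A\triangle B$, some valid $C$ between $A$ and $B$ has $Y\subseteq A\triangle C$ and $|A\triangle C|\le k|Y|$.*

*Proof.* It suffices to treat a single change $\delta$, since we can then repeat the argument on $(C,B)$. Let $p$ be a protein involved in $\delta$, and let $d\ge1$ bound the diameters of the forbidden patterns. Measure distances in $(A,B)$.

Let $G$ carry the bonds common to $A$ and $B$. The labellings $f$ of $A$ and $g$ of $B$ are valid on $G$. So there is a labelling $h$ between them, valid on $G$, that equals $g$ within distance $d$ of $p$ and equals $f$ beyond distance $d+\rho$. Give $C$ the labelling $h$ and these bonds:

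1. the bonds of $G$;
2. $\delta$, if it is a bond of $B$;
3. the bonds of $A$ absent from $B$ whose two ends are beyond distance $2d+\rho$ from $p$.

These bonds are disjoint. The mixture $C$ is between $A$ and $B$ and performs $\delta$. Its changes lie in a ball of fixed radius around $p$, which gives $k$.

Consider a match of a forbidden pattern in $C$. If it uses a bond of type 2, it lies within distance $d$ of $p$ and is a match in $B$. If it uses a bond of type 3, it lies beyond distance $d+\rho$ and is a match in $A$. Otherwise it is a match in $(G,h)$. All three cases are impossible, so $C$ is valid. ∎

**Lemma 6.7.** *A pattern invariant with a relabelling radius $\rho$ satisfies (d), effectively given $\rho$.*

*Proof.* Let a legal $(A,B)$ satisfy $\phi(\mathbf a)$. A *core* is a set $Y\subseteq A\triangle B$ such that $(A,C)$ satisfies $\phi(\mathbf a)$ for every valid $C$ between $A$ and $B$ with $Y\subseteq A\triangle C$. We show by induction that each observation is in $\mathcal D$ and has cores of computably bounded size.

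*Base cases.* These formulas are in $\mathcal D$. For a pre formula, the empty set is a core. For an existential formula, choose witnesses and take the changes that the matrix mentions.

*Connectives.* The class $\mathcal D$ is closed under them. For a conjunction take the union of two cores. For a disjunction take a core of a true disjunct.

*Guarded quantifiers.* Take the changed bonds at the site $\tau$, of which there are at most two. They fix the partner of $\tau$. Add a core of the subformula at that partner, if there is one. For membership in $\mathcal D$, use functionality of $R$, as in [12]:
$$\exists y.\ R(\tau,y)\wedge\phi\ \equiv\ (\exists y.\ R(\tau,y))\wedge(\forall y.\ R(\tau,y)\to\phi),$$
together with the dual equivalence.

*Minimisation.* Let $\phi$ have cores of size at most $c$, and let $(A,B)$ satisfy $\downarrow_I\phi$. Apply Lemma 6.6 to a core. This gives a legal model $(A,C)$ of $\phi$ with at most $kc$ changes, and $C=B$ by minimality. So the whole set of changes is a core for $\downarrow_I\phi$ of size at most $kc$. Since $I$ is universal, Lemma 4.1 shows that $\downarrow_I\phi$ compiles and belongs to $\mathcal D$. ∎

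### 6.5 Main theorem

*Proof of Theorem 5.1.* Lemmas 6.1 and 6.2 show that (a) implies (b). Lemma 3.2 shows that (b) and (c) are equivalent. Lemmas 3.2, 6.5 and 6.7 show that (b) implies (d). Finally (d) implies (a), since basic events are observations.

To decide breakability, represent a mixture with one element per protein. Use unary predicates for kinds and labels, and one binary relation for each pair of site positions. Use a second family of binary relations for a subset of the bonds. Two-variable logic with counting can say that the encoding is well formed, that $I$ holds, and that $I$ fails once only the subset is kept. Apply (F3).

To decide finiteness of the set of obstructions, root each tree pattern at an arbitrary protein. It becomes a term over a finite ranked alphabet. Consistency and the existence of an inconsistent proper subtree are monadic second-order properties. So (F4) decides finiteness and lists the obstructions. This gives $\mathcal P$ and $\rho$, and Lemma 6.7 gives the prenex forms and the rules. ∎

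## 7 Undecidable extensions

**Theorem 7.1.** *With the signature and height bound as part of the input, the following problems are undecidable.*

1. *Given a pattern invariant $I$, possibly with rings, does $\downarrow_I e$ compile for every basic event $e$? The same holds with "every observation" in place of "every basic event".*
2. *Given a modal pattern invariant $I$ and one observation $\phi$, does $\downarrow_I\phi$ compile?*

Two points need care. An indirect effect may start in the middle of an arbitrary mixture, so we need a machine that stops from every configuration. Also, its runs must fit into mixtures of bounded degree. We adapt Hooper's recursive construction [10] by making all markers drift.

### 7.1 A drifting machine

**Lemma 7.2.** *From a two-counter machine $\mathcal M$ one can compute a nondeterministic one-tape Turing machine $\mathcal N$ and a number $K$ with these properties.*

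- *If $\mathcal M$ halts, the runs of $\mathcal N$ from all states and all bi-infinite tapes have bounded length.*
- *Otherwise $\mathcal N$ has arbitrarily long runs such that, in every time interval, the leftmost and the rightmost cell visited are each visited at most $K$ times.*

*Proof.* Cells are blank or hold a marker. A recursive procedure $\mathrm{Cross}(d)$ starts on a marker and takes the head to the next marker in direction $d$, which we call forward. It leaves the tape as it found it. The machine stops whenever the tape is not as expected.

1. If one of the next 12 cells is marked, go to the first such cell and return. Otherwise mark the next four cells. These markers $m_0,\dots,m_3$ are the *frame* of the call. Store the caller's control state in $m_3$. Let $c_i$ be the number of blanks between $m_{i-1}$ and $m_i$. The control state records which $c_i$ are zero, a state of $\mathcal M$ (at first its initial state), and a phase (at first *growing*).
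2. Perform rounds, each starting and ending on $m_3$. A round changes $c_i$ by $\varepsilon_i\in\{-1,0,1\}$.
   - In a growing round, $\varepsilon_1,\varepsilon_2$ simulate a step of $\mathcal M$ and $\varepsilon_3=1$. The machine stops if $\mathcal M$ has halted.
   - In a *shrinking* round, each nonzero counter is decremented.
   - For $i=3,2,1,0$, move $m_i$ forward over $4+\varepsilon_1+\dots+\varepsilon_i$ blank cells, and if $i>0$ call $\mathrm{Cross}(-d)$. Then call $\mathrm{Cross}(d)$ three times, noting which gaps are zero.
3. After a growing round, the machine may switch to shrinking for the rest of the call. After a shrinking round that leaves all counters zero, erase the four adjacent markers, go to the first marker among the next 12 cells, and return.

A return is allowed only to a control state that follows a call in direction $d$.

*Suppose $\mathcal M$ halts,* and consider any run. Call a procedure call *fresh* if it starts during the run. A fresh call makes boundedly many rounds, so its gaps stay bounded. Each nested call works strictly inside a gap of its caller, so the nesting depth is bounded too. Fresh calls therefore last at most some time $T$.

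The other calls are $Q_0$, in progress at the start, and the calls $Q_1,Q_2,\dots$ resumed by successive returns. Each $Q_j$ lasts a bounded time. Indeed, after any complete round it works on four consecutive markers, its zero tests are correct, and its gaps are at most $T$, since fresh calls have just crossed them. Each further growing round increases $c_3$. Each further shrinking round, except the last, decreases $c_1+c_2+c_3$.

Let $a_j$ be the length of the blank gap behind the head when $Q_j$ resumes, for $j\geq1$. This gap lies between two markers of the frame of $Q_j$. If $Q_j$ returns, it has brought these markers together in bounded time, so $a_j$ is bounded. It has also erased four markers without moving any others, so $a_{j+1}\ge a_j+4$. Hence there are boundedly many calls $Q_j$, and the run has bounded length.

*Suppose $\mathcal M$ does not halt.* By induction on $n$, a call can cross $n$ blanks. For $n\ge12$, take $j=\lfloor(n-4)/8\rfloor$ growing rounds. Then $c_1,c_2\le c_3=j$, so exactly $j$ shrinking rounds follow. The marker $m_3$ ends at distance $4+8j$ from the start, within 8 cells of the target.

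Consider the moments strictly inside such a crossing. The *own moments* of a call are those at which it is the innermost running call, where its first and last moments are assigned to its caller. They occur strictly between its two end markers. A round has boundedly many own moments, all near the frame, and every marker advances in every round. So a call has at most some constant number $K_0$ of own moments at any one cell.

Let $z$ be the rightmost cell visited in a time interval $J$. Suppose a call $Q$ has an own moment in $J$ at $z$. The right end marker of $Q$ is then not visited during $J$. The caller of $Q$, if there is one, visits that marker both before and after $Q$, so the caller runs throughout $J$. Hence $Q$ is either the innermost call running throughout $J$, or a direct subcall of it running at the first or last moment of $J$. At most three calls qualify. The leftmost cell is symmetric, so $K=3K_0$ works. ∎

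### 7.2 Runs as mixtures

Take one kind of protein for each transition of $\mathcal N$, and one *initial* kind for each tape symbol. Each of these kinds *writes* a symbol: the one written by the transition, or the tape symbol itself. Each has sites *next*, *prev*, *left*, *right*, and $2K+2$ *hooks*.

Write $\mathrm{next}(p)=q$ if the site *next* of $p$ is bound to the site *prev* of $q$. Write $\mathrm{right}(p)=q$ if the site *right* of $p$ is bound to a hook of $q$, and define $\mathrm{left}$ likewise. These are partial functions on proteins of the kinds above, and $\mathrm{next}$ is injective.

A protein $p$ is *good* if $p$ and $q=\mathrm{next}(p)$ are transitions, the target state of $p$ is the source state of $q$, and the following holds. If $p$ moves right, then $u=\mathrm{right}(p)$ writes the symbol read by $q$, and
$$\mathrm{left}(q)=p,\qquad \mathrm{right}(q)=\mathrm{right}(u),$$
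all terms being defined. If $p$ moves left, the symmetric condition holds. Thus $p$ is good iff one of finitely many connected rooted patterns $P_1,\dots,P_n$, with no specified labels, has a match at $p$. A *chain* is a sequence $p,\mathrm{next}(p),\dots$ whose members, except possibly the last, are good.

**Lemma 7.3.** *Chains have bounded length, over all mixtures, iff $\mathcal M$ halts. Otherwise there are arbitrarily long chains of distinct proteins.*

*Proof.* Associate a configuration with each transition protein $p$. Its state and scanned symbol are those read by $p$. To the right of the head are the symbols written by $\mathrm{right}(p),\mathrm{right}^2(p),\dots$, padded with blanks if this sequence ends. The left side is similar. If $p$ is good, its transition takes its configuration to that of $\mathrm{next}(p)$. So chains give runs, and they are bounded if $\mathcal M$ halts.

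Otherwise take a long run from Lemma 7.2. Create an initial protein for each visited cell and each neighbour of a visited cell, and let $\mathrm{left}$ and $\mathrm{right}$ join adjacent ones. Create a protein for each step, and join consecutive steps by $\mathrm{next}$. For a step at cell $z$, let $\mathrm{left}$ and $\mathrm{right}$ point to the most recent proteins for cells $z-1$ and $z+1$.

Every step but the last is good. For instance, when the head moves from $z$ to $z+1$, cell $z+2$ has not been visited since the most recent protein for $z+1$ was created.

While a protein is the most recent one for cell $z$, the head stays on one side of $z$. So it visits the adjacent cell on that side at most $K$ times. The protein therefore has enough hooks. ∎

### 7.3 Proof of Theorem 7.1

Labels are read at the root of each protein. Both parts reduce from (F5).

*Part 1.* Use one label $\mathsf{Active}$. Let $I$ say that if $p$ is good and active, then $\mathrm{next}(p)$ is active. This is a pattern invariant.

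If $\mathcal M$ halts, the maximal chains partition every mixture into paths of bounded length. Given $f,g,Z$, use $g$ on the paths meeting $Z$ and $f$ elsewhere. So $I$ has a relabelling radius, and by Lemma 6.7, $\downarrow_I\phi$ compiles for every observation $\phi$.

Otherwise, start from an inactive mixture with a long chain. Activating the first protein forces the activation of the whole chain. So $\downarrow_I\mathsf{Active}^\star(x)$ does not compile.

*Part 2.* Let $U_i$ be the ball of radius $2|P_i|$ around a lift of the root in the universal cover of $P_i$. Then $P_i$ matches at $p$ iff $U_i$ has a match sending *all* lifts of the root to $p$. Indeed, $U_i$ contains a lift of each closed walk at the root made of one bond and two paths in a spanning tree of $P_i$, and a walk in a mixture is determined by its starting protein and its sequence of sites.

For each function $w$ choosing a lift $w(i)$ of the root in every $U_i$, add a label $W_w$. A *$w$-wall* is an inactive protein that carries $W_w$. Let $I$ say:

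- an active protein carries every $W_w$;
- if $p$ is active and $\mathrm{next}(p)$ exists, then $\mathrm{next}(p)$ carries some $W_w$;
- no match of $U_i$ sends both its root and $w(i)$ to $w$-walls.

These conditions forbid finitely many tree patterns. A good protein can never be a wall. If $q$ is not good, there is a $w$ such that $q$, as the only wall and with only the label $W_w$, respects the third condition. To find it, choose each $w(i)$ to be a lift that the match of $U_i$ at $q$, if there is one, does not send to $q$.

Let $\phi(x)$ say that no label holds in the precondition and that $\mathsf{Active}^\star(x)$.

Suppose $\mathcal M$ does not halt. Take an unlabelled mixture with a long chain. Giving every root every label is a legal transition. Any legal part of it that activates the first protein activates all good proteins of the chain. So $\downarrow_I\phi$ does not compile.

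Suppose $\mathcal M$ halts, and let a legal $(A,B)$ satisfy $\phi(x)$. If $x$ is not a root, one change suffices. Otherwise let $p_0$ be its protein. Work in the mixture $G$ of common bonds, on which the labelling $g$ of $B$ is valid.

Give all labels to $p_0$, and to its successors under $\mathrm{next}$ for as long as they are good. All these proteins carry all labels in $g$, and there are boundedly many. If this walk reaches a new protein $q$ that is not good, give $q$ a single label $W_w$. If $q$ is a wall in $g$, use one of its labels $W_w$ in $g$. Otherwise $q$ is active in $g$, so it carries every $W_w$ there, and we choose $w$ as above.

This labelling is valid on $G$ and is between those of $A$ and $B$. Every forbidden pattern contains a true label. So we can restore all bonds of $A$ beyond a fixed distance from $p_0$ and remain valid. Thus the models of $\downarrow_I\phi$ have boundedly many changes, and Lemma 4.1 applies. ∎

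## 8 Related work

The logic and the synthesis problem are due to Husson and Krivine [12]. Husson's thesis [11] gives typing conditions that guarantee a finite rule set. Both works give sufficient conditions, and we know of no earlier exact characterisation or decision procedure. The invariants of [12] may contain some ring tests, so they are not all modal.

Minimal change under state constraints goes back to Winslett [21]. First-order expressibility of circumscription is undecidable in general [14]. The equivalence of (a) and (d) is in the spirit of the Ajtai–Gurevich theorem for Datalog [1]. Automata were used to decide boundedness of monadic Datalog in [6].

The closest results concern constraint satisfaction. Larose, Loten and Tardif [15] decide first-order definability through obstructions of bounded diameter. Briceño, Bulatov, Dalmau and Larose [4] relate this to mixing properties. Our interpolation arguments (Step 3 of Lemma 6.2, and Lemma 6.5) follow that line of ideas. Those characterisations range over instances of arbitrary degree. Here a site has at most one bond, and Theorem 6.3 supplies the passage from trees to rings.

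Having finitely many nogoods is a form of Briceño's topological strong spatial mixing [3], also studied in [17]. We have not found Theorem 6.3 in that literature. Its last step resembles Scarf's combinatorial approach to fixed points [18]. Local mending [2] is a related notion of bounded repair, in which the repair need not lie between two given solutions.

The cover in Lemma 3.1 is the standard completion of a graph immersion [19]. Recursion as a means of controlling arbitrary configurations is Hooper's idea [10]. Kari [13] used plane-filling paths for a similar purpose.

## 9 Conclusion and future work

For modal invariants over finite mixtures with a fixed set of proteins, three properties coincide: first-order minimisation of basic events, rule synthesis for all observations, and axiomatisability by a saturated set of forbidden trees. They are decidable. Forbidding patterns with rings, or asking about one given observation, makes the synthesis question undecidable.

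We have not determined the complexity of the procedure, and we have not treated the creation and destruction of proteins allowed in [12]. Part 2 of Theorem 7.1 uses a global precondition. It remains open whether synthesis is decidable for a modal invariant and one given basic event.
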